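# Concentration and Aging in Simulated Evolution at Fixed Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** François's simulated evolution algorithms concentrate on the global minimum when the search space is fixed and the temperature $\epsilon$ tends to zero. We fix $\epsilon$ and the population size $n\ge2$, and let the search space grow. We mainly study the algorithm that samples mutants uniformly, with a mutation probability depending on the best current cost. A product formula is proved for the law of its best solution. For independent costs with a common atomless law, it gives a necessary and sufficient condition for concentration. When the low costs have a unit exponential tail, concentration holds exactly for $\epsilon<n-1$, and a glassy phase with Poisson–Dirichlet weights occupies $n-1<\epsilon<n$. For such costs and $\epsilon<n$, the algorithm started from a random population ages according to a beta law. This is a record law below $n-1$ and the arcsine law above. At $n-1$ it belongs to a continuous family joining the two.

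## 1. Introduction

A random search method is usually justified by a theorem in which its randomness is switched off. This is the case for the four simulated evolution algorithms of François [12], in which each individual either mutates or is replaced by the best current solution, here called the *leader*. François remarks that the temperature $\epsilon$ stays positive in practice, and he leaves the comparison of the algorithms open. We ask whether they can find and keep the minimum of a large space at a fixed temperature, and what they do when they cannot.

The question is suggested by Algorithm 3 of [12], whose mutation probability is $\exp(-(\lambda-f(x_*))/\epsilon)$ when the leader is $x_*$. Run with a single individual, this is Bouchaud's trap model of a glass [4], with trap depths $\lambda-f$. With $n\ge2$ individuals it is a trap model with selection. We let the number $N$ of solutions grow with $n$ and $\epsilon$ fixed, and obtain the following results.

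- The law of the leader is given, up to controlled errors, by an explicit product. This holds for every one-to-one cost function, provided that $N\ge8n$.
- For independent depths with a common atomless law, the stationary law concentrates on the minimum if and only if $e^{(n-1)t/\epsilon}\,\mathrm P(\text{depth}>t)\to\infty$.
- If this tail is asymptotic to $ce^{-t}$, there are two transitions, at $\epsilon=n-1$ and $\epsilon=n$, with a glassy phase between them. For the same costs, Algorithm 4 concentrates on the whole range $\epsilon<n$.
- For this tail and $\epsilon<n$, Algorithm 3 ages until equilibrium is reached. The probability that the leader survives from time $t$ to time $(1+y)t$ tends to a beta distribution function. At $\epsilon=n-1$, this function depends on $c$.

The large deviations analyses [10, 12, 13] treat a fixed space under vanishing perturbations. For one individual, arcsine aging was found in [4, 5] and proved in various forms in [2, 7, 14]. Aging through ever rarer improvements appears in [1, 18], and for evolving populations in [16]. The closest physical studies are [3, 9], where a single particle crosses over from this mechanism to trapping, and [8], where mutation rates depend on the type in a different population model. Our passage from geometric to fixed times adapts the classical Laplace transform proof of the arcsine law [11]. To our knowledge, the product formula, the concentration criterion and the critical aging laws are new.

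## 2. The Markov chain and its leader

Let $f$ be one-to-one on a set $E$ of $N$ points. We label the points by rank, so that $E=\{1,\dots,N\}$ and $f(1)<\dots<f(N)$. Throughout, $n\ge2$ and $N\ge8n$. For $x\in E^n$, write $[x]=\{x_1,\dots,x_n\}$. The population at time $t$ is $X_t$ and its leader is $K_t=\min[X_t]$. Given $\epsilon>0$ and $\lambda>f(N)$, set

$$p_k=\exp(-(\lambda-f(k))/\epsilon).\tag{2.1}$$

We keep the numbering of [12].

**Algorithm 3.** Given $X_t=x$ with leader $k$, the individuals are updated independently.

1. Individual $i$ mutates with probability $p_k$.
2. If it mutates, it is replaced by a uniform point of $E\setminus[x]$.
3. Otherwise, it is replaced by $k$.

**Algorithm 4** repeats the draw in item 2 until a proposal $z$ is accepted, which happens with probability $\min\{1,e^{-(f(z)-f(x_i))/\epsilon}\}$. **Algorithms 1 and 2** are Algorithms 3 and 4 with $p_k=e^{-1/\epsilon}$ for all $k$.

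Each chain is irreducible, since $x$ leads to $y$ through a uniform population outside $[x]\cup[y]$. Let $\pi_k$ be the stationary probability that the leader is $k$. A change of leader is an *improvement* if $K_t$ decreases and a *loss* if it increases.

For Algorithms 1 and 3, put

$$a_k=\frac{np_k}{N},\qquad b_k=p_k^n,\qquad r_k=(k-1)a_k+b_k,\qquad J=\Big\lfloor\frac N{4n}\Big\rfloor .\tag{2.2}$$

The three sequences are nondecreasing, and $J\ge\max\{2,N/(8n)\}$. We write $u\approx_j v$ when $|\ln(u/v)|\le Cnj/N$ for an absolute constant $C$. We write $u\asymp v$ when $u/v$ is bounded above and below by positive constants.

The leader alone need not be a Markov chain, but its transitions can be estimated uniformly in the population. Let $x$ have leader $k$, let $K'$ be the next leader, and let $M=N-|[x]|\ge7N/8$. If $j<k$, each new individual lies in $\{1,\dots,j\}$ with probability $p_kj/M$. By the mean value theorem,

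$$\mathrm P(K'=j)=\Big(1-\frac{p_k(j-1)}M\Big)^n-\Big(1-\frac{p_kj}M\Big)^n\approx_j a_k\qquad(j<k,\ j\le J).\tag{2.3}$$

A loss occurs only if all individuals mutate. With $v=|\{1,\dots,j\}\setminus[x]|$,

$$\mathrm P(K'>j)=p_k^n(1-v/M)^n\approx_j b_k\qquad(k\le j\le J).\tag{2.4}$$

Adding these estimates gives

$$\mathrm P(K'\ne k)\approx_k r_k\qquad(k\le J).\tag{2.5}$$

Finally, a new leader must be drawn by some mutant, so that

$$\mathrm P(K'=j)\le2a_k\quad(j\ne k),\qquad \mathrm P(K'=j)\le 2nb_k/N\quad(j>k).\tag{2.6}$$

## 3. The equilibrium perspective

One formula will serve for both equilibrium and dynamics. Let $X_0$ be uniform on $E^n$. For $s>0$, let $\nu^s$ be the law of $K_T$, where $T$ is independent of the chain and $\mathrm P(T\ge t)=(1+s)^{-t}$. Set $\nu^0=\pi$. Define

$$d_j=\frac{a_j}{s+r_j},\qquad w_k(s)=\frac{s+r_1}{s+r_k}\prod_{j=2}^k\frac1{1+d_j}.\tag{3.7}$$

These weights are nonincreasing in $k$, and $w_1=1$.

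**Theorem 3.1. (Product formula).** *Consider Algorithm 1 or 3. The following estimates hold for all $s\ge0$, with constants that do not depend on $N,n,f,\lambda,\epsilon$ or $s$.*

*(a) For $k\le J$, $\ \nu^s_k\approx_k\nu^s_1w_k(s)$.*

*(b) For $k>J$, $\ \nu^s_k\le C\nu^s_1w_J(s)$.*

*(c) $(1-\pi_1)/\pi_1\asymp\sum_{k=2}^Jw_k(0)$.*

The proof is given in the Appendix. In the rest of this section, $w_k=w_k(0)$. Put $h_k=\prod_{j=2}^kr_j/(r_j+a_j)$. Then $w_k=b_1h_k/r_k=(b_1/a_k)(h_{k-1}-h_k)$ for $k\ge2$, and therefore

$$\sum_{k=2}^Jw_k\le\theta,\qquad\text{where}\quad\theta=\frac{b_1}{a_1}=\frac{Np_1^{\,n-1}}n.\tag{3.8}$$

We now fix $n$ and $\epsilon$, take random costs, and let $N\to\infty$. An algorithm *concentrates* if $\pi_1\to1$ in probability. It *disperses* if $\max_k\pi_k\to0$ in probability. Unless otherwise stated, the depths $\lambda-f$, before ranking, are independent copies of a variable $D>0$ with a fixed atomless law. Adding a constant to both $f$ and $\lambda$ changes nothing, so positivity of $f$ is no restriction. From now on, constants may depend on $n$, $\epsilon$ and the law of $D$.

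We use a theorem of O'Brien [15]. For independent copies of a positive variable $W$, the ratio of the sum to the maximum tends to infinity in probability if and only if $y\mapsto\mathrm E[W;W\le y]$ is slowly varying at infinity.

**Theorem 3.2. (Concentration and dispersion).** *Let $W=e^{nD/\epsilon}$.*

*(i) Algorithm 3 concentrates if and only if $e^{(n-1)t/\epsilon}\,\mathrm P(D>t)\to\infty$ as $t\to\infty$.*

*(ii) It disperses if and only if $\mathrm E[W;W\le y]$ is slowly varying at infinity.*

*Proof.* Let $F$ and $\psi$ be the distribution and quantile functions of $e^{-(n-1)D/\epsilon}$. We may write $p_k^{n-1}=\psi(U_k)$, where $U_1<\dots<U_N$ are uniform order statistics. The condition in (i) says that $F(v)/v\to\infty$ as $v\to0$. If it holds, then

$$\mathrm P(\theta>\delta)=(1-F(n\delta/N))^N\to0\qquad\text{for every }\delta>0.$$

Concentration follows from (3.8) and Theorem 3.1(c).

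If it fails, there are $\eta>0$ and arbitrarily small $u$ with $\psi(u)\ge\eta u$. For such a $u$, let $j\ge0$ be the first integer for which $4^{j+1}u\ge1$ or $\psi(4^{j+1}u)\le8\psi(4^ju)$. Put $u'=4^ju$. Then

$$1\ge\psi(u')\ge8^j\eta u=\eta u'\sqrt{u'/u}.$$

Thus $u'\to0$ as $u\to0$. For small $u$, we therefore have both $\psi(u')\ge\eta u'$ and $\psi(4u')\le8\psi(u')$.

Take $N=\lceil1/u'\rceil$. The event $u'\le U_1<U_2\le4u'$ has probability bounded away from zero. On this event, $\theta\ge\eta/n$, $a_2\le8a_1$ and $b_2\le64b_1$. Hence

$$w_2=\frac{b_1}{2a_2+b_2}\ge\frac1{16n/\eta+64},$$

and concentration fails.

We turn to (ii). Theorem 3.1 gives $\max_k\pi_k\le C\pi_1$, so dispersion is equivalent to $\sum_{k\le J}w_k\to\infty$ in probability. The quantity $\Sigma=\sum_{k\le N}b_1/b_k$ is the ratio of the sum to the maximum of $N$ copies of $W$. Since $w_k\le b_1/b_k$, O'Brien's theorem gives necessity.

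Conversely, slow variation implies that $\mathrm EW^\rho<\infty$ for $0<\rho<1$, as one sees by summing over dyadic intervals. Taking $\rho=(n-1)/n$ shows that

$$H=\sum_{j\le N}\frac{a_j}{b_j}=\frac nN\sum_{j\le N}p_j^{-(n-1)}$$

is bounded in probability. We have $h_k\ge e^{-H}$. Since $a_j/b_j$ is nonincreasing, we also have $r_k\le(1+H)b_k$. Consequently,

$$\sum_{k\le J}w_k\ge\frac{e^{-H}}{1+H}\,\frac JN\,\Sigma\longrightarrow\infty\quad\text{in probability.}\qquad\blacksquare$$

The two criteria leave room for an intermediate phase. We identify it under the usual assumption of the trap model,

$$\mathrm P(D>t)\sim ce^{-t}\quad(t\to\infty),\qquad 0<c<\infty.\tag{3.9}$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, and set

$$\gamma=\frac{\min\{n,1+\epsilon\}}{\epsilon},\qquad\beta=\frac1\gamma.\tag{3.10}$$

Note that $\gamma>1$ exactly when $\epsilon<n$.

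**Theorem 3.3. (Phase diagram).** *Consider Algorithm 3 under (3.9).*

*(i) If $\epsilon<n-1$, then $(1-\pi_1)N^{(n-1-\epsilon)/\epsilon}$ and its inverse are bounded in probability.*

*(ii) If $\epsilon=n-1$, then $\pi$ converges in law in $\ell^1$ to the random probability vector proportional to*

$$\frac{\Gamma_k^{-1/\epsilon}}{k-1+\Gamma_k/(nc)}\prod_{j=2}^k\frac{j-1+\Gamma_j/(nc)}{j+\Gamma_j/(nc)},\qquad k\ge1.\tag{3.11}$$

*(iii) If $n-1<\epsilon<n$, the same holds with weights $\Gamma_k^{-n/\epsilon}$. The limit is the Poisson–Dirichlet law with parameters $(\epsilon/n,0)$ [17].*

*(iv) If $\epsilon\ge n$, the algorithm disperses.*

*Proof.* Realize the uniform order statistics as $U_k=\Gamma_k/\Gamma_{N+1}$, and let $p_k^\epsilon=\phi(U_k)$, where $\phi$ is the quantile function of $e^{-D}$. By (3.9), $\phi(u)\sim u/c$ as $u\to0$, and $\phi(u)\asymp u$ on $(0,1)$. Fix a sample with $\Gamma_k/k\to1$, and let the constants depend on it. Then

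$$p_k^\epsilon\asymp\frac kN\quad(1\le k\le N),\qquad p_k^\epsilon\sim\frac{\Gamma_k}{cN}\quad(k=o(N)).\tag{3.12}$$

It follows that

$$r_1\asymp N^{-n/\epsilon}\le N^{-\gamma},\qquad r_k\asymp(k/N)^\gamma\quad(2\le k\le N).\tag{3.13}$$

Suppose that $\epsilon<n$. Since $J\asymp N$, Theorem 3.1 gives the summable bound

$$\pi_k/\pi_1\le Cr_1N^\gamma k^{-\gamma}\le C'k^{-\gamma}\qquad(2\le k\le N).$$

In case (i), $r_1N^\gamma\asymp N^{-(n-1-\epsilon)/\epsilon}$. This gives the upper estimate, and $w_2\ge r_1/(2r_2)$ gives the lower one.

In cases (ii) and (iii), dominated convergence reduces the claim to finding $\lim w_k$ for fixed $k$. Write $r_j=a_j(j-1+b_j/a_j)$. In case (ii), $b_j/a_j\to\Gamma_j/(nc)$ and $a_1/a_k\to(\Gamma_1/\Gamma_k)^{1/\epsilon}$, which yields (3.11). In case (iii), $b_j/a_j\to\infty$, so that $w_k\sim b_1/b_k\to(\Gamma_1/\Gamma_k)^{n/\epsilon}$.

Case (iv) follows from Theorem 3.2(ii), because the truncated mean there is bounded or asymptotic to $c\ln y$. ∎

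**Theorem 3.4. (Comparison of the algorithms).** *Algorithms 1 and 2 do not concentrate, whatever the costs. Under (3.9), Algorithm 4 concentrates if $\epsilon<n$ and disperses if $\epsilon>n$.*

*Proof.* In all four algorithms, the leader changes whenever all individuals mutate. For Algorithms 1 and 2, stationarity thus gives $\pi_1e^{-n/\epsilon}\le1-\pi_1$.

In Algorithm 4, let the leader be $k$. Individual $i$ mutates to a given $z\notin[x]$ with probability

$$\frac{p_k}{Z_i}\min\{1,p_{x_i}/p_z\},\qquad Z_i=\sum_{z'\notin[x]}\min\{1,p_{x_i}/p_{z'}\}\ge Mp_k.$$

A given point therefore becomes the new leader with probability at most $n/(N-n)$. Stationarity and (3.12) give

$$\max_z\pi_z\le\frac n{(N-n)p_1^n}\le CN^{n/\epsilon-1},$$

which proves dispersion for $\epsilon>n$.

If $k\ge2$, choose $i$ with $x_i=k$. Then $Z_i\le p_k\sum_zp_z^{-1}$, so this individual mutates to $1$ with probability at least $1/\sum_zp_z^{-1}$. The leader $1$ is lost with probability exactly $p_1^n$. Hence

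$$1-\pi_1\le p_1^n\sum_zp_z^{-1}\le CN^{\max\{1,1/\epsilon\}-n/\epsilon}\ln N,$$

which tends to zero for $\epsilon<n$. ∎

The last result of this section concerns the Gaussian costs of the random energy model, whose law depends on $N$.

**Theorem 3.5. (Gaussian costs).** *Let $N=2^l$, $g=\sqrt{2\ln2}$ and $\Lambda>g$. Let the depths be independent normal variables with mean $\Lambda l$ and variance $l$, so that all are positive with probability tending to one. Put $\epsilon_c=(n-1)(\Lambda+g)/\ln2$. Algorithm 3 concentrates if $\epsilon<\epsilon_c$ and disperses if $\epsilon>\epsilon_c$.*

*Proof.* We use two classical facts on the ranked depths $D_1>D_2>\cdots$ [6, Chapter 9]. First, $D_1/l\to\Lambda+g$ in probability. Second, $(D_1-D_k)_k$ converges to $(g^{-1}\ln(\Gamma_k/\Gamma_1))_k$ in finite-dimensional distributions.

The first fact gives $l^{-1}\ln\theta\to(1-\epsilon_c/\epsilon)\ln2$. For $\epsilon<\epsilon_c$, concentration follows from (3.8).

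For $\epsilon>\epsilon_c$, we have $a_j/b_j\le1/\theta\to0$. The second fact then shows that $(w_k)$ converges to $((\Gamma_1/\Gamma_k)^{n/(g\epsilon)})$ in finite-dimensional distributions. Since $g\epsilon>g\epsilon_c>4(n-1)\ge n$, the limiting weights have infinite sum. Theorem 3.1 gives dispersion. ∎

### Comments

Under (3.9), no Gibbs measure at a fixed temperature concentrates, because the gap between the two best costs remains bounded in probability. For $\epsilon\geq n-1$ the algorithm does not concentrate either, but below $n-1$ selection achieves more than any fixed lowering of the temperature.

With one individual, the stationary law in Theorem 3.5 would be the Gibbs measure of the random energy model, which has a glassy phase [6]. A second individual removes that phase.

The bound $Z_i\ge Mp_k$ shows that Algorithm 4 draws at most $n$ proposals per generation on average. Its wider range of concentration agrees with the good performance reported for it in [12].

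## 4. The dynamical perspective

We now run Algorithm 3 under (3.9), with $X_0$ uniform on $E^n$. Define

$$q=\begin{cases}0,&\epsilon<n-1,\\ 1/(1+nc),&\epsilon=n-1,\\ 1,&\epsilon>n-1,\end{cases}\qquad\alpha=q\beta,\tag{4.14}$$

and

$$\kappa=nc^{-1/\epsilon}\mathbf 1_{\{\epsilon\le n-1\}}+c^{-n/\epsilon}\mathbf 1_{\{\epsilon\ge n-1\}}.$$

By (3.12), if $k\to\infty$ and $k=o(N)$, then $r_k\sim\kappa(k/N)^\gamma$ and $b_k/r_k\to q$. Thus $q$ is the limiting chance that a change of leader is a loss.

Let $G_a$ denote a gamma variable with shape $a$ and rate one. For $\epsilon<n$, let $B$ have the $\mathrm{Beta}(1-\alpha,\alpha)$ law, with $B=1$ if $\alpha=0$. These variables are independent. In the next theorem, the law of the chain is taken for fixed costs, and the limits hold in probability with respect to the costs.

**Theorem 4.1. (Aging).** *Let $t_N$ be integers with $t_N\to\infty$ and $t_N=o(N^\gamma)$. If $\epsilon<n$, the following statements hold.*

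*(i) For every $y>0$,*

$$\mathrm P\big(K_t\text{ is constant on }[t_N,(1+y)t_N]\big)\longrightarrow\frac{\displaystyle\int_0^{1/(1+y)}u^{\beta-1}(1-u)^{-\alpha}\,du}{\displaystyle\int_0^1u^{\beta-1}(1-u)^{-\alpha}\,du}.\tag{4.15}$$

*(ii) The rescaled rank $(\kappa t_N)^\beta K_{t_N}/N$ converges in law to $(G_\beta/B)^\beta$.*

*(iii) List the $u>0$ such that the leader changes at time $(1+u)t_N$, with the type of each change, up to the first loss. This list converges in finite-dimensional distributions. Given $B$, the limit is a Poisson process of intensity $\beta\,du/(B+u)$, whose points are independently losses with probability $q$, stopped at its first loss.*

*If $\epsilon\ge n$, the probability in (4.15) tends to zero.*

*Proof.* We work with a fixed sample for which (3.12) holds. Put $m=N(\kappa t_N)^{-\beta}$, so that $m\to\infty$ and $m=o(N)$. If $k/m\to x\in(0,\infty)$, then

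$$t_Nr_k\to x^\gamma,\qquad t_Nka_k\to(1-q)x^\gamma.\tag{4.16}$$

*Step 1: geometric times.* Fix $\sigma>0$ and take $s=e^{\sigma/t_N}-1$. We can then write $T=\lfloor\tau t_N\rfloor$, with $\tau$ exponential of rate $\sigma$. By (3.13), we have $r_1=o(s)$ and

$$d_j\le\frac{r_j}{(j-1)s}\le Cj^{\gamma-1}m^{-\gamma}\qquad(j\ge2).$$

In particular, $\max_{2\le j\le\lceil xm\rceil}d_j\to0$. By (4.16) and dominated convergence,

$$\sum_{j=2}^{\lceil xm\rceil}\ln(1+d_j)\longrightarrow\int_0^x\frac{(1-q)v^{\gamma-1}}{\sigma+v^\gamma}\,dv=(\beta-\alpha)\ln(1+x^\gamma/\sigma).$$

Theorem 3.1(a) now gives

$$\nu^s_{\lceil xm\rceil}/\nu^s_1\longrightarrow(1+x^\gamma/\sigma)^{-(1+\beta-\alpha)}.\tag{4.17}$$

Parts (a) and (b) also give $\nu_k^s/\nu_1^s\le C\min\{1,(m/k)^\gamma\}$ for all $k\le N$.

If $\epsilon<n$, then $\gamma>1$ and this bound is integrable on the scale $m$. Hence $K_T/m$ converges in law, with limiting density proportional to the right side of (4.17). The substitution $z=x^\gamma/\sigma$ turns it into a multiple of $z^{\beta-1}(1+z)^{-(\beta+1-\alpha)}$. Therefore

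$$t_Nr_{K_T}\Longrightarrow\sigma Y,\qquad Y=G_\beta/G_{1-\alpha}.$$

If $\epsilon\ge n$, then $\alpha=\beta$ and $\gamma\le1$, so the limit in (4.17) is not integrable. Fatou's lemma gives $m\nu^s_1\to0$, whence $K_T/m\to\infty$ in probability. In that case we set $Y=\infty$.

*Step 2: residual times.* Let $R_t=\min\{u\ge1:K_{t+u}\ne K_t\}$. For fixed $y>0$, uniformly in $t$ and $X_t$,

$$\mathrm P(R_t>yt_N\mid X_t)=\exp(-yt_Nr_{K_t})+o(1).\tag{4.18}$$

To see this, fix a large $L$ and let $K_t=k$. If $t_Nr_k\le L$, then $k=o(N)$. By (2.5), the leader changes with probability $r_k(1+o(1))$ at each step, whatever the other individuals are.

Suppose instead that $t_Nr_k>L$. The probability of a change is always at least $r_k/C$. For $k\le J$ this is (2.5), and for $k>J$ it follows from $b_k\ge1/C$ and $r_k\le n+1$. Both the probability and the exponential in (4.18) are then at most $e^{-yL/C}$ for large $N$. Letting $L\to\infty$ proves (4.18).

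*Step 3: fixed times.* Put $\Pi_N(u,y)=\mathrm P(R_{\lfloor ut_N\rfloor}>yt_N)$. Steps 1 and 2 show that, for every $\sigma>0$,

$$\int_0^\infty\sigma e^{-\sigma u}\Pi_N(u,y)\,du\longrightarrow\mathrm Ee^{-\sigma yY}=\int_0^\infty\sigma e^{-\sigma u}\,\mathrm P(yY<u)\,du.$$

By the continuity theorem for Laplace transforms of measures [11, Section XIII.1], $\int_I\Pi_N(u,y)\,du\to\int_I\mathrm P(yY<u)\,du$ for every bounded interval $I\subset[0,\infty)$.

The map $t\mapsto t+R_t$ is nondecreasing. Hence, for $0<\delta<\min\{1,y\}$ and large $N$,

$$\frac1\delta\int_{1-\delta}^1\Pi_N(u,y+2\delta)\,du\le\Pi_N(1,y)\le\frac1\delta\int_1^{1+\delta}\Pi_N(u,y-\delta)\,du.$$

Letting $N\to\infty$ and then $\delta\to0$ gives $\Pi_N(1,y)\to\mathrm P(Y<1/y)$. This limit is zero for $\epsilon\ge n$. For $\epsilon<n$, the variable $Y/(1+Y)$ has the $\mathrm{Beta}(\beta,1-\alpha)$ law, and (i) follows.

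Since $G_{1-\alpha}$ has the law of $G_1B$, equation (4.18) now gives

$$\mathrm E\exp(-yt_Nr_{K_{t_N}})\longrightarrow\mathrm P(yG_\beta<G_1B)=\mathrm Ee^{-yG_\beta/B}.$$

Thus $t_Nr_{K_{t_N}}\Rightarrow G_\beta/B$. With (4.16) and the monotonicity of $r_k$, this proves (ii).

*Step 4: later changes.* Suppose that the leader $k$ satisfies $t_Nr_k\to z\in(0,\infty)$. By (2.3) and (2.4), the next change has the following limiting description. The waiting time, divided by $t_N$, is exponential of rate $z$. Independently, the change is a loss with probability $q$. Otherwise the rank is multiplied by an independent uniform variable, so that $z$ is multiplied by a $\mathrm{Beta}(\beta,1)$ variable. The Markov property of $X_t$ extends this description to any finite number of changes up to the first loss.

In the limiting process, given $B$, the initial rate has the law of $G_\beta/B$. We claim that, given $B$ and the changes observed up to time $u$, the current rate has the law of $G_\beta/(B+u)$. By Bayes' formula, this property is preserved while no change occurs. Observing a change at $u$ gives the law of $G_{\beta+1}/(B+u)$. Multiplication by an independent $\mathrm{Beta}(\beta,1)$ variable then restores that of $G_\beta/(B+u)$.

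The conditional intensity of changes is the mean of this law. It equals $\beta/(B+u)$ whatever the past, which proves (iii). ∎

### Comments

For $\epsilon<n-1$, the limit in (4.15) is $(1+y)^{-\epsilon/(1+\epsilon)}$, and the changes form a Poisson process in logarithmic time, as records do. For $n-1<\epsilon<n$, it is Bouchaud's arcsine law with index $\epsilon/n$. The index $\epsilon/n$ of the arcsine law is replaced at $\epsilon=n-1$ by the pair

$$\beta=\frac{n-1}n,\qquad\alpha=\frac{n-1}{n(1+nc)}.$$

Since $\alpha<\beta$, the critical law is not a generalized arcsine law. As $c$ runs over $(0,\infty)$, the exponent $\alpha$ takes every value in $(0,\beta)$. Raising $\lambda$ by $\delta$ multiplies $c$ by $e^\delta$, so the free parameter $\lambda$ of [12] changes an aging exponent.

By (iii), the probability of no loss during $[t_N,(1+y)t_N]$ tends to $\mathrm E[(B/(B+y))^\alpha]$. For $\alpha>0$, this equals $\mathrm P(yG_\alpha<G_{1-\alpha})$, the arcsine law with index $\alpha$. At the critical temperature, losses thus age as in a trap model of index $\alpha$, while the rank decays with the larger exponent $\beta$.

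The time window in Theorem 4.1 ends where equilibrium begins. Indeed, if $\epsilon<n$ and $s=o(N^{-\gamma})$, the weights $w_k(s)$ have the same limits and the same summable bound as $w_k(0)$. Hence $\nu^s$ has the same limit as $\pi$.

## 5. Conclusion

Simulated evolution does not always need cooling. With a cost-dependent mutation probability, a population of fixed size can concentrate on the minimum of an arbitrarily large space. For independent depths with a common atomless law, Theorem 3.2 says exactly when Algorithm 3 does so. For exponential tails, this algorithm passes from record aging to trap aging at $\epsilon=n-1$, where a family of intermediate laws appears. The analysis relies on uniform proposals, and it does not cover mutation along the edges of a graph. We have not described Algorithm 4 at $\epsilon=n$, the Gaussian model at $\epsilon=\epsilon_c$, or the dynamics of Algorithms 2 and 4.

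## Appendix

We prove Theorem 3.1. All constants are absolute, and we write $\nu=\nu^s$. Let $\mu$ be the law of $K_0$. Then $\mu_j\le n/N$ for all $j$, and $\mu_j\approx_jn/N$ for $j\le J$.

Let $\hat\mu$ be the uniform law on $E^n$, and let $\hat\nu$ be the law of $X_T$, or the stationary law if $s=0$. If $Q$ is the transition matrix, then $(1+s)\hat\nu=s\hat\mu+\hat\nu Q$. For $S,S'\subset E$, let $\Phi(S,S')$ be the probability that the chain started from $\hat\nu$ has $K_0\in S$ and $K_1\in S'$. It follows that

$$s\nu(S)+\Phi(S,S^c)=s\mu(S)+\Phi(S^c,S).\tag{A.1}$$

Define

$$A_j=\frac{sn}N+\sum_{k>j}\nu_ka_k.$$

Let $j\le J$. Taking $S=\{1,\dots,j\}$ in (A.1), and using (2.3) and (2.4), we obtain

$$\sum_{k\le j}\nu_kb_k\le CjA_j.\tag{A.2}$$

Now take $S=\{j\}$. By (2.5), the left side of (A.1) is $\approx_j\nu_j(s+r_j)$. On the right side, the term $s\mu_j$ and the flow from leaders $k>j$ add up to a quantity $\approx_jA_j$, by (2.3). The flow from leaders $k<j$ is at most $C(nj/N)A_j$, by (2.6) and (A.2). Therefore

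$$\nu_j(s+r_j)\approx_jA_j.\tag{A.3}$$

For $2\le j\le J$, we have $d_j\le1/(j-1)$, and so

$$\frac{A_{j-1}}{A_j}=1+\frac{\nu_ja_j}{A_j}=1+d_je^{O(nj/N)}=(1+d_j)e^{O(n/N)}.$$

Multiplying over $j=2,\dots,k$, and applying (A.3) at $1$ and at $k$, proves (a).

Next let $k>J$. The probability that leader $k$ changes is at least $b_k\ge b_J$. By (2.3), it is also at least $Ja_k/C\ge Ja_J/C$. Hence it is at least $r_J/C'$.

Apply (A.1) with $S=\{k\}$. By (2.6), the term $s\mu_k$ and the flow from the other leaders above $J$ total at most $2A_J$. By (2.6) and (A.2), the flow from leaders at most $J$ is bounded by $C(nJ/N)A_J\le CA_J$. Thus

$$\nu_k(s+r_J)\le CA_J\le C'\nu_J(s+r_J).$$

Together with (a), this proves (b).

Finally, let $s=0$. We have $r_J/a_J\le J+N/n\le9J$. Monotonicity of $a_k$ and $w_k$, together with (A.3) and (a), gives

$$\sum_{k>J}\pi_k\le\frac{A_J}{a_J}\le CJ\pi_J\le C'\pi_1\sum_{k=2}^Jw_k(0).$$

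By (a), $\sum_{k=2}^J\pi_k\asymp\pi_1\sum_{k=2}^Jw_k(0)$. This proves (c). ∎
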